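\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{problem}[theorem]{Problem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ind}[1]{\mathbf{1}\!\left\{#1\right\}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}

\title{Certifying Diagonalizability of a Mean Matrix:\\ Sharp Sample Complexity over $\R$ and $\C$}
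\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Zhao \cite{zhao} proved that diagonalizability of the mean of i.i.d.\ binary $d\times d$ matrices can be predicted with finitely many errors, by one argument for both $\R$ and $\C$. We ask how many observations are needed to certify diagonalizability when the mean is $\eps$-far from every defective matrix, and we find that the two fields differ. For independent entries, the optimal numbers are, up to absolute constants,
\[
 \frac{\min\{d,\log(1/\eps)\}}{\eps^2}\quad\text{over }\R,
 \qquad
 \frac{\min\{d,\sqrt{d\log(1/\eps)}\}}{\eps^2}\quad\text{over }\C.
\]
Both can be far below the $d/\eps^2$ observations needed to estimate the mean in operator norm, or to certify that it is invertible. The optimal test thresholds the distance from the sample mean to the defective matrices. Its analysis rests on a sharp bound for the number of small singular values of a matrix that is far from defective. The lower bounds come from weighted cyclic shifts. If the entries of an observation may be dependent, the answer over either field is $d^2/\eps^2$.
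\end{abstract}

\section{Introduction}
\label{sec:introduction}

Let $X_1,X_2,\ldots$ be i.i.d.\ random $d\times d$ matrices with entries in $[0,1]$, and write
\[
 M=\E X_1,\qquad \widehat M_N=\frac1N\sum_{i=1}^N X_i.
\]
Wu and Santhanam \cite{ws} asked whether a learner can guess if $M$ is diagonalizable and be wrong only finitely often, almost surely. Zhao \cite{zhao} showed that this is possible over both $\R$ and $\C$, because the diagonalizable locus is semialgebraic. That paper notes that it gives neither a sample bound uniform in $d$ nor a stopping rule.

Some margin is needed for any such bound, since defective matrices accumulate at diagonalizable ones. The standard margin in numerical analysis is \emph{Wilkinson's distance} $w(M)$, the operator-norm distance from $M$ to the defective complex matrices. This leads to the following question.

\begin{problem}
\label{prob:main}
How many observations are needed to distinguish a mean that is not diagonalizable over $\F$ from one that is diagonalizable over $\F$ and has $w(M)\geq\eps$? Does the answer depend on $\F\in\{\R,\C\}$?
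\end{problem}

Confidence balls give an upper bound. The ball in \cite{zhao} has radius $dN^{-1/4}$, which reaches $\eps$ at $N=d^4/\eps^4$. When the entries are independent, an operator-norm ball reduces this to order $d/\eps^2$. For invertibility, that order cannot be improved. The reason is that $\eps I$ becomes singular after subtracting $\eps xx^\top$ for any unit vector $x$, and a test must search over all $x$.

The same obstruction is much weaker for diagonalizability. If $w(M)\geq\eps$, the eigenvalues of $M$ are $2\eps$ apart. A \emph{normal} matrix with this property has only a bounded number of singular values of order $\eps$. A nonnormal matrix can have more. For example,
\begin{equation}
\label{eq:block2}
 \begin{pmatrix}0&\rho^2\\1&0\end{pmatrix}
\end{equation}
has eigenvalues $\pm\rho$, yet it has the singular value $1$ however large $\rho$ is. We show that Problem~\ref{prob:main} is governed by how many such singular values one matrix can have. Our results are the following.

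\begin{enumerate}[(i)]
 \item We determine the sample complexity for independent entries up to absolute constants, jointly in the dimension, the margin and the error probability. Over $\C$, a small fixed margin costs $\Theta(\sqrt d)$ observations. Over $\R$, $O(\eps^{-2}\log(1/\eps))$ observations suffice in every dimension.
 \item We prove a sharp deterministic inequality for the singular values of $z-A$ in terms of $w(A)$. It implies that $w(\widehat M_N)$ can be close to $w(M)$ long before $\widehat M_N$ is close to $M$.
 \item We give a stopping rule that does not know $\eps$. It attains the optimal sample size unless $\eps$ is doubly exponentially small in $d$.
 \item We also solve the problem for arbitrarily dependent entries, which is the full bounded model of \cite{zhao}. There the answer is $d^2/\eps^2$ over both fields.
\end{enumerate}

\paragraph{Status of the question.}
The results of \cite{dp,ws,zhao} concern eventual correctness and give no rates in $d$. The work on Wilkinson's distance is mainly about its characterization and computation \cite{ab,blo,np}. The tests in \cite{xdm} address a different hypothesis, that several matrices share eigenvectors. Random noise is known to improve eigenvalue conditioning \cite{bkms}, and for symmetric matrices it often moves eigenvalues less than Weyl's inequality predicts \cite{ebw}. The closest probabilistic result is Klartag's theorem on neighborhoods of complex-analytic sets \cite{klartag}. Applied to the discriminant, it shows that complex Gaussian noise of entrywise size $\sigma$ typically leaves a defective matrix with $w=O(\sigma)$. It does not cover real or binary noise, and it does not show that a positive margin survives. We know of no earlier bound for Problem~\ref{prob:main} better than $d/\eps^2$. Borrowed tools are credited where they are used.

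\section{Model and main results}
\label{sec:model}

Throughout, $d\geq2$, and $c,C$ are positive absolute constants that may change between occurrences. The symbol $\asymp$ means equality up to such constants. We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product, and $D(z,r)$ for an open disc. Singular values are listed in increasing order, $s_1\leq\cdots\leq s_d$.

Defective matrices are dense among those with a multiple eigenvalue, so
\[
 w(A)=\min\{\|A-A'\|:A'\in\C^{d\times d}\text{ has a multiple eigenvalue}\}.
\]
As in \cite{zhao}, $\cD_{\F,d}$ is the set of real matrices diagonalizable over $\F$. The \emph{margin} of a real matrix is
\[
 w_\F(A)=w(A)\,\ind{A\in\cD_{\F,d}}.
\]
It is $1$-Lipschitz in the operator norm. This is clear for $w_\C=w$. For $w_\R$, note that a real spectrum stays real along any real path on which it stays simple.

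A possibly randomized test $\Phi(X_1,\ldots,X_N)\in\{0,1\}$ is an \emph{$(\eps,\alpha)$-certifier} over a class of laws if, for each law in the class,
\[
 \Pp(\Phi=1)\leq\alpha\ \text{ when }M\notin\cD_{\F,d},
 \qquad
 \Pp(\Phi=0)\leq\alpha\ \text{ when }w_\F(M)\geq\eps.
\]
Let $N_\F(d,\eps,\alpha)$ be the least $N$ for which a certifier exists over the laws on $[0,1]^{d\times d}$ with independent entries. For $0<\eps\leq1$, put
\[
 \ell=\min\{d,\log(e/\eps)\},\qquad
 K_\R(d,\eps)=\ell,\qquad
 K_\C(d,\eps)=\sqrt{d\ell}.
\]
Thus $1\leq\ell\leq K_\F\leq d$. Dividing $\eps$ by a constant changes $K_\F$ by at most a constant factor.

Every matrix in the cube has $w_\C\leq2$ and $w_\R\leq2/\sqrt d$ (Lemma~\ref{lem:range}). Fix a sufficiently small absolute constant $c_0>0$. We call $\eps>0$ \emph{admissible} if $\eps\leq c_0$ when $\F=\C$, and if $\eps\leq c_0/\sqrt d$ when $\F=\R$. Up to the constant, these are all the margins that occur.

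\begin{theorem}[Resolution of Problem~\ref{prob:main}]
\label{thm:main}
For $\F\in\{\R,\C\}$, $d\geq2$, admissible $\eps$ and $0<\alpha\leq1/4$,
\[
 N_\F(d,\eps,\alpha)\asymp\frac{K_\F(d,\eps)+\log(1/\alpha)}{\eps^2}.
\]
The test $\ind{w_\F(\widehat M_N)\geq\eps/2}$ attains the upper bound. The lower bound holds already for binary matrices.
\end{theorem}

The upper bound follows from an estimate that makes no assumption on the mean.

\begin{theorem}[Estimation of the margin]
\label{thm:estimation}
Suppose that $X_1$ has independent entries in $[0,1]$. Let $0<\eps\leq1$, $u>0$ and $N\geq C(K_\F(d,\eps)+u)/\eps^2$. Then
\[
 \Pp\bigl(|w_\F(\widehat M_N)-w_\F(M)|>\eps\bigr)\leq e^{-u}.
\]
\end{theorem}

The quantity $K_\F$ comes from a deterministic extremal problem.

\begin{theorem}[Small singular values]
\label{thm:singular}
Let $0<\eps\leq1$, and let $A\in\R^{d\times d}$ satisfy $\|A\|_F\leq d$ and $w_\F(A)\geq\eps$. Then
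\[
 \sup_{z\in\C}\ \sum_{i=2}^d\frac{w(A)}{s_i(z-A)}\leq C K_\F(d,\eps).
\]
If $d\geq5$ and $\eps$ is admissible, the left side is at least $cK_\F(d,\eps)$ for some such $A$ in $[0,1]^{d\times d}$.
\end{theorem}

Section~\ref{sec:perturbation} reduces the effect of noise on $w$ to a sum of reciprocal singular values. Section~\ref{sec:geometry} bounds that sum and proves the upper bounds. Section~\ref{sec:lower} proves the lower bounds.

\section{Perturbing Wilkinson's distance}
\label{sec:perturbation}

For $t>0$, the open pseudospectrum of $A$ is
\[
 \Lambda_t(A)=\{z\in\C:s_1(z-A)<t\}.
\]
It lies in $D(0,\|A\|+t)$ and contains the disc of radius $t$ about each eigenvalue. Each of its components contains an eigenvalue. We use the theorem of Alam and Bora \cite{ab}, reproved in \cite{blo}:
\begin{equation}
\label{eq:ab}
 w(A)\geq t
 \quad\Longleftrightarrow\quad
 \Lambda_t(A)\text{ has $d$ connected components.}
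\end{equation}
Setting the two smallest singular values of $z-A$ to zero makes $z$ a multiple eigenvalue. Hence
\begin{equation}
\label{eq:s2}
 s_2(z-A)\geq w(A)\qquad\text{for all }z\in\C.
\end{equation}

\subsection{A weighted norm of the noise}

Call a real random matrix $E$ \emph{$\sigma$-subgaussian} if $\E e^{\langle E,Z\rangle}\leq e^{\sigma^2\|Z\|_F^2/2}$ for every real matrix $Z$. The following Chevet-type inequality is standard. Appendix~\ref{app:chevet} proves it by the method of Catoni and Giulini \cite{cg}.

\begin{lemma}[Weighted noise]
\label{lem:chevet}
Let $E$ be $\sigma$-subgaussian, and let $W_1,W_2\in\C^{d\times d}$ satisfy $\|W_i\|\leq1$ and $\|W_i\|_F^2\leq k$, where $k>0$. For $u>0$, with probability at least $1-e^{-u}$,
\[
 \|W_1^*EW_2\|\leq\sigma\sqrt{8(2k+u)}.
\]
\end{lemma}

\subsection{A relative perturbation bound}

Fix matrices $A,E$ with $w=w(A)>0$. For $z\in\C$, take a singular value decomposition $z-A=USV^*$ with $S=\diag(s_1,\ldots,s_d)$, and define
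\[
 T=\diag\bigl(\max\{s_1,w\},s_2,\ldots,s_d\bigr),
 \qquad
 G_z=T^{-1/2}U^*EVT^{-1/2}.
\]
By \eqref{eq:s2}, $T_{ii}=\max\{s_i,w\}$ for every $i$. Moreover,
\begin{equation}
\label{eq:factor}
 z-A-E=UT^{1/2}\,(ST^{-1}-G_z)\,T^{1/2}V^*.
\end{equation}

\begin{lemma}[Slow variation]
\label{lem:slow}
If $|z-z'|\leq w$, then $\|G_z\|\leq\sqrt5\,\|G_{z'}\|$.
\end{lemma}

\begin{proof}
Put $H_z=VTV^*$ and $\widetilde H_z=UTU^*$, so that
\[
 \|G_z\|=\sup_{x,y\neq0}\frac{|y^*Ex|}{(y^*\widetilde H_zy)^{1/2}(x^*H_zx)^{1/2}}.
\]
Both $\|(z-A)x\|$ and $w\|x\|$ are at most $\|H_zx\|$. Therefore
\[
 \|H_{z'}x\|^2\leq\|(z'-A)x\|^2+w^2\|x\|^2\leq5\|H_zx\|^2.
\]
The square root is operator monotone, so $H_{z'}\preceq\sqrt5\,H_z$. The same argument for the adjoints gives $\widetilde H_{z'}\preceq\sqrt5\,\widetilde H_z$. Insert both inequalities in the supremum.
\end{proof}

\begin{proposition}[Relative perturbation]
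\label{prop:relative}
Suppose that $\|G_z\|\leq\eta\leq1/2$ whenever $|z|\leq\|A\|+2w$. Then
\[
 (1-\eta)w\leq w(A+E)\leq\frac{w}{1-\eta}.
\]
If $A$ and $E$ are real and $A$ has real spectrum, then so does $A+E$.
\end{proposition}

\begin{proof}
On the boundary of $\Lambda_w(A)$ we have $s_1=w$ and $S=T$. There \eqref{eq:factor}, applied to $\theta E$, gives
\[
 s_1(z-A-\theta E)\geq(1-\eta)w\qquad(0\leq\theta\leq1).
\]
Let $E'$ be a complex matrix with $\|E'\|<(1-\eta)w$. No eigenvalue of $A+\theta(E+E')$ meets this boundary as $\theta$ runs from $0$ to $1$. Each of the $d$ components of $\Lambda_w(A)$ therefore holds exactly one eigenvalue throughout. This proves the lower bound. Taking $E'=0$ proves the assertion about real spectra.

For the upper bound, let $w<t<2w$ and $z\in\Lambda_t(A)$. Then $T_{11}<t$, and $ST^{-1}=\diag(b,1,\ldots,1)$ with $0\leq b\leq1$. Split $G_z$ into blocks $G_{ij}$ according to $d=1+(d-1)$, and set
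\[
 x=\begin{pmatrix}1\\(I-G_{22})^{-1}G_{21}\end{pmatrix}.
\]
Then $(ST^{-1}-G_z)x=\gamma e_1$, where
\[
 |\gamma|\leq1+\eta+\frac{\eta^2}{1-\eta}=\frac1{1-\eta}.
\]
The vector $y=VT^{-1/2}x$ has $\|y\|\geq T_{11}^{-1/2}$ and $\|(z-A-E)y\|=|\gamma|T_{11}^{1/2}$. Thus $s_1(z-A-E)<t/(1-\eta)$, and we have shown that
\[
 \Lambda_t(A)\subseteq\Lambda_{t/(1-\eta)}(A+E).
\]
By \eqref{eq:ab}, some component of $\Lambda_t(A)$ contains two components of $\Lambda_w(A)$. By the first paragraph, it contains two eigenvalues of $A+E$. Hence $\Lambda_{t/(1-\eta)}(A+E)$ has fewer than $d$ components, and $w(A+E)<t/(1-\eta)$. Let $t\downarrow w$.
\end{proof}

\section{Planar geometry of diagonalizability}
\label{sec:geometry}

Suppose that $w=w(A)>0$. Write $A=\sum_i\lambda_iP_i$ with rank-one spectral projections $P_i$, and let $\kappa_i=\|P_i\|\geq1$. An ill-conditioned eigenvalue occupies a large part of the pseudospectrum. Estimates of this kind go back to Burke, Lewis and Overton \cite{blo}; we include a proof of the form we need.

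\begin{lemma}[Disjoint discs]
\label{lem:discs}
The discs $D(\lambda_i,\kappa_iw/4)$ are pairwise disjoint.
\end{lemma}

\begin{proof}
Write $P_i=\kappa_ixy^*$ with unit vectors $x,y$. For $|\zeta|<w$, the matrix $A+\zeta yx^*$ has simple spectrum. Hence $\lambda_i$ continues to a holomorphic eigenvalue $\lambda(\zeta)$ on $D(0,w)$, with $\lambda'(0)=\tr(P_iyx^*)=\kappa_i$. With the rational function $f(z)=x^*(z-A)^{-1}y$,
\[
 \det(z-A-\zeta yx^*)=\det(z-A)\,(1-\zeta f(z)).
\]
For small $\zeta\neq0$, the number $\lambda(\zeta)$ is not an eigenvalue of $A$, so $(1/f)(\lambda(\zeta))=\zeta$. This identity of meromorphic functions extends to $D(0,w)$. Thus $\lambda$ is injective.

By Koebe's one-quarter theorem, the image of $\lambda$ contains $D(\lambda_i,\kappa_iw/4)$. The image is connected and lies in $\Lambda_w(A)$, so it lies in the component of $\lambda_i$. These components are distinct by \eqref{eq:ab}.
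\end{proof}

\begin{lemma}[Range of margins]
\label{lem:range}
If $A$ is real and $\|A\|_F\leq d$, then $w_\C(A)\leq2$ and $w_\R(A)\leq2/\sqrt d$. If also $w_\F(A)\geq\eps$ with $0<\eps\leq1$, then $\log d\leq2K_\F(d,\eps)$.
\end{lemma}

\begin{proof}
Schur's inequality gives $\sum_i|\lambda_i|^2\leq d^2$, and the discs $D(\lambda_i,w)$ are disjoint by \eqref{eq:ab}. The integral of $|z|^2$ over their union is at least its integral over $D(0,w\sqrt d)$. This gives $\sum_i|\lambda_i|^2\geq w^2d(d-1)/2$, so $w\leq2$.

If the $\lambda_i$ are real, their $2w$-separation gives $\sum_i\lambda_i^2\geq w^2d(d^2-1)/3\geq w^2d^3/4$, so $w\leq2/\sqrt d$. For the last claim, use $\log d\leq\sqrt d$ over $\C$ and $\log d\leq\min\{d,2\log(2/\eps)\}$ over $\R$.
\end{proof}

The difference between the fields enters in the next proof. The discs of Lemma~\ref{lem:discs} are packed in a plane in one case and along a line in the other.

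\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:singular}]
By \eqref{eq:s2} the sum is continuous in $z$, so we may assume that $z$ is not an eigenvalue. Put $r_i=\kappa_iw/4\geq\eps/4$. After relabeling, $z$ lies outside $D(\lambda_i,r_i)$ for every $i<d$. Set
\[
 a_i=\frac{r_i}{|z-\lambda_i|}\leq1\qquad(i<d).
\]
The sum of all but the largest singular value of a matrix is its trace-norm distance to the matrices of rank at most one. Apply this to $(z-A)^{-1}=\sum_iP_i/(z-\lambda_i)$ and remove the last term:
\[
 \sum_{i=2}^d\frac{w}{s_i(z-A)}
 \leq\sum_{i<d}\frac{w\kappa_i}{|z-\lambda_i|}
 =4\sum_{i<d}a_i.
\]
This is at most $4d$, which settles the case $\ell=d$. Assume from now on that $\ell=\log(e/\eps)$. For $j\in\mathbb Z$, let
\[
 I_j=\{i<d:2^j\leq|z-\lambda_i|<2^{j+1}\},\qquad n_j=|I_j|.
\]
The discs indexed by $I_j$ are disjoint subsets of $D(z,2^{j+2})$.

Over $\R$, their real diameters are disjoint subintervals of an interval of length at most $2^{j+3}$. Hence $\sum_{i\in I_j}a_i\leq4$. The distances $|z-\lambda_i|$ with $i<d$ are at least $\eps/4$, and any two differ by at most $2d$. So at most $\log_2(1+8d/\eps)+2$ of the sets $I_j$ are nonempty. This number is at most $C\ell$, since $d\leq4/\eps^2$ by Lemma~\ref{lem:range}.

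Over $\C$, comparison of areas gives $\sum_{i\in I_j}r_i^2\leq16\cdot4^j$. Consequently
\[
 \sum_{i\in I_j}a_i\leq4\sqrt{n_j},\qquad \sqrt{n_j}\leq16\cdot2^j/\eps.
\]
We bound $\sum_j\sqrt{n_j}$ in three parts.
\begin{itemize}
 \item The scales with $2^j\leq\eps\sqrt d$ contribute at most $32\sqrt d$.
 \item If $2^j\notin(|z|/4,2|z|)$, then $|\lambda_i|\geq2^{j-1}$ for $i\in I_j$, and Schur's inequality gives $\sqrt{n_j}\leq2d/2^j$. The scales of this kind with $2^j>\sqrt d$ contribute at most $4\sqrt d$.
 \item At most $\log_2(1/\eps)+4$ scales remain. Since $\sum_jn_j\leq d$, they contribute at most $\sqrt{d(\log_2(1/\eps)+4)}$.
\end{itemize}
The total is at most $C\sqrt{d\ell}$.
\end{proof}

\subsection{From geometry to estimation}

\begin{proposition}[Stability of a positive margin]
\label{prop:stable}
Let $A$ and $\eps$ satisfy the hypotheses of Theorem~\ref{thm:singular}, and let $u>0$. If $E$ is $\sigma$-subgaussian and $\sigma^2(K_\F(d,\eps)+u)\leq c\eps^2$, then
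\[
 \Pp\bigl(|w_\F(A+E)-w_\F(A)|>\eps\bigr)\leq e^{-u}.
\]
\end{proposition}

\begin{proof}
Write $K=K_\F(d,\eps)$. If $\ell=d$, then $K=d$. In this case the claim follows from the Lipschitz property and Lemma~\ref{lem:chevet} with $W_1=W_2=I$.

Otherwise $\ell=\log(e/\eps)$. For fixed $z$, take $W_1=\sqrt w\,UT^{-1/2}$ and $W_2=\sqrt w\,VT^{-1/2}$, so that $W_1^*EW_2=wG_z$. These matrices have norm at most one, and the inequality just proved gives
\[
 \|W_1\|_F^2=\|W_2\|_F^2\leq1+\sum_{i=2}^d\frac w{s_i(z-A)}\leq CK.
\]
The disc $|z|\leq d+2w$ has a $w$-net of at most $(5+2d/\eps)^2$ points. By Lemma~\ref{lem:range}, the logarithm of this number is at most $CK$. Apply Lemma~\ref{lem:chevet} with a union bound over the net, and then Lemma~\ref{lem:slow}. With probability at least $1-e^{-u}$,
\[
 \sup_{|z|\leq d+2w}w\|G_z\|\leq C\sigma\sqrt{K+u}\leq\eps/2.
\]
Proposition~\ref{prop:relative} with $\eta=\eps/(2w)$ now bounds the change in $w_\F$ by $2\eta w=\eps$.
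\end{proof}

This proposition says nothing about a defective mean, whose singular values are uncontrolled. To handle it, we reveal the noise one entry at a time and stop as soon as a margin appears.

\begin{proof}[Proof of Theorem~\ref{thm:estimation}]
It suffices to prove the bound with error $3\eps$. We may assume that some matrix in the cube has margin at least $\eps$, since otherwise the claim is trivial. Then $\log d\leq2K_\F$ by Lemma~\ref{lem:range}. Hoeffding's inequality \cite{hoeffding} gives
\begin{equation}
\label{eq:max}
 \Pp\Bigl(\max_{a,b}|(\widehat M_N-M)_{ab}|>\eps\Bigr)
 \leq2d^2e^{-2N\eps^2}\leq e^{-u}/2.
\end{equation}
Order the $d^2$ positions. Let $A_j$ agree with $\widehat M_N$ in the first $j$ positions and with $M$ in the others. Every $A_j$ lies in the cube, $A_0=M$, and $A_{d^2}=\widehat M_N$. Let $J$ be the first $j\geq0$ with $w_\F(A_j)\geq\eps$, and put $J=d^2$ if there is none.

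Outside the event in \eqref{eq:max},
\[
 |w_\F(A_J)-w_\F(M)|\leq2\eps.
\]
Indeed, either $J=0$, or both margins lie in $[0,2\eps]$ by the Lipschitz property.

The event $\{J=j\}$ and the matrix $A_j$ depend only on the first $j$ entries of $\widehat M_N$. The remainder $\widehat M_N-A_j$ is independent of these entries. By Hoeffding's lemma, it is $\sigma$-subgaussian with $\sigma^2=1/(4N)$. If $J=d^2$, the remainder is zero. If $J=j<d^2$, then $w_\F(A_j)\geq\eps$, and Proposition~\ref{prop:stable} applies conditionally with $u+\log2$ in place of $u$. Summing over $j$,
\[
 \Pp\bigl(|w_\F(\widehat M_N)-w_\F(A_J)|>\eps\bigr)\leq e^{-u}/2.
\]
Together with \eqref{eq:max}, this proves the theorem.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}]
Apply Theorem~\ref{thm:estimation} with accuracy $\eps/3$ and $u=\log(1/\alpha)$. The margin is zero outside $\cD_{\F,d}$, so the threshold $\eps/2$ separates the two hypotheses.
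\end{proof}

\subsection{An explicit stopping rule}

\begin{corollary}[Unknown margin]
\label{cor:stopping}
Fix $d$, $\F$ and $0<\alpha\leq1/4$. There are a stopping time $\tau$ and a predictor $(\Psi_N)$ such that the following hold for every law with independent entries in $[0,1]$.
\begin{enumerate}[(a)]
 \item Almost surely, $\Psi_N=\ind{M\in\cD_{\F,d}}$ for all large $N$.
 \item If $M\notin\cD_{\F,d}$, then $\Pp(\tau<\infty)\leq\alpha$.
 \item If $w_\F(M)\geq\eps$ with $0<\eps\leq1$, then with probability at least $1-\alpha$ we have $\tau\leq N_*$ and $\Psi_N=1$ for all $N\geq N_*$, where
 \[
  N_*=C\eps^{-2}\bigl(K_\F(d,\eps)+\log\log(e/\eps)+\log(1/\alpha)\bigr).
 \]
\end{enumerate}
\end{corollary}

\begin{proof}
With the constant of Theorem~\ref{thm:estimation}, define for $j\geq1$
\[
 N_j=\bigl\lceil C4^j\bigl(K_\F(d,2^{-j})+\log(2j^2/\alpha)\bigr)\bigr\rceil,
 \qquad
 b_j=\ind{w_\F(\widehat M_{N_j})>2^{-j}}.
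\]
Let $\tau$ be the first $N_j$ with $b_j=1$. Let $(\Phi_N)$ be the eventually almost surely correct predictor of \cite{zhao}. Put $\Psi_N=\max\{\Phi_N,b_j\}$ for $N_j\leq N<N_{j+1}$, and $\Psi_N=\Phi_N$ for $N<N_1$.

The estimation error at stage $j$ exceeds $2^{-j}$ with probability at most $\alpha/(2j^2)$. These probabilities sum to less than $\alpha$. This proves (b), and (a) follows by Borel--Cantelli. If no stage fails and $w_\F(M)\geq\eps$, then $b_j=1$ whenever $2^{1-j}<\eps$. The first such $j$ has $2^j\leq4/\eps$, which gives (c).
\end{proof}

Any stopping time with properties (b) and (c) yields the certifier $\ind{\tau\leq N_*}$. By Theorem~\ref{thm:main}, $N_*$ is therefore optimal for all admissible $\eps$ with $\log\log(e/\eps)\leq d$.

\section{Lower bounds from weighted cycles}
\label{sec:lower}

The lower bounds use the following matrices.

\begin{proposition}[Extremal means]
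\label{prop:extremal}
Let $d\geq5$ and let $\eps$ be admissible. There are a matrix $M\in[1/4,3/4]^{d\times d}$ with $w_\F(M)\geq\eps$ and an integer $k\geq\max\{2,cK_\F(d,\eps)\}$ such that $k$ singular values of $M$ equal $8\eps$. The corresponding orthonormal families of singular vectors can be chosen real, with
\[
 Mv_j=8\eps u_j,\qquad \|u_j\|_\infty,\ \|v_j\|_\infty\leq\sqrt{2/d}\qquad(1\leq j\leq k).
\]
\end{proposition}

Taking $A=M$ and $z=0$ proves the sharpness statement in Theorem~\ref{thm:singular}, since the sum there is at least $(k-1)/8$.

\subsection{Cycles on concentric circles}

We use the Rudin--Shapiro signs $\omega_0,\omega_1,\ldots\in\{\pm1\}$. They satisfy $\omega_0=\omega_1=1$ and $|\sum_{i<m}\omega_ix^i|\leq5\sqrt m$ for all $m$ and all $|x|=1$ \cite{rudin}. Summation by parts gives
\begin{equation}
\label{eq:rs}
 \Bigl|\sum_{i<m}\omega_ib_ix^i\Bigr|\leq10\sqrt m\,b_{m-1}
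 \qquad(0\leq b_0\leq\cdots\leq b_{m-1},\ |x|=1).
\end{equation}
The signs will serve only to fit the example into the cube.

For $n\geq2$, define a signed cyclic shift on $\R^n$ by $\Pi e_i=\omega_ie_{i+1}$ for $0\leq i<n$, with $e_n=e_0$. Then $\Pi^n=\delta I$ for a sign $\delta$. For $\rho\geq n$, put
\[
 D_\rho=\diag(1,\ldots,1,\rho^{1/2},\rho^{-1/2}),
 \qquad
 B(\rho)=\rho D_\rho\Pi D_\rho^{-1}.
\]
For $n\geq3$, this is a cyclic shift whose weights have moduli
\[
 \underbrace{\rho,\ldots,\rho}_{n-3},\ \rho^{3/2},\ 1,\ \rho^{3/2}.
\]
For $n=2$, it is the matrix \eqref{eq:block2}. In both cases it has the singular value $1$, with signed coordinate vectors as singular vectors.

\begin{lemma}[One cycle]
\label{lem:cycle}
The set $\Lambda_{1/8}(B(\rho))$ has $n$ components and lies in the annulus $\frac23\rho^n<|z|^n<\frac43\rho^n$.
\end{lemma}

\begin{proof}
Let $R=\max\{|z|,\rho\}$. Away from the eigenvalues,
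\[
 (z-\rho\Pi)^{-1}=\frac1{z^n-\delta\rho^n}\sum_{i=0}^{n-1}z^{n-1-i}\rho^i\Pi^i.
\]
The powers $\Pi^i$ have disjoint supports, so each entry has modulus at most $R^{n-1}/|z^n-\delta\rho^n|$. Also $\|D_\rho\|_F\|D_\rho^{-1}\|_F=n-2+\rho+\rho^{-1}\leq2\rho$. Hence
\[
 \|(z-B(\rho))^{-1}\|_F\leq\frac{2R^n}{|z^n-\delta\rho^n|}.
\]
Every $z\in\Lambda_{1/8}(B(\rho))$ therefore satisfies $|z^n-\delta\rho^n|<R^n/4$. This forces $R^n<\frac43\rho^n$, and then $|(z/\rho)^n-\delta|<1/3$. The last inequality defines $n$ disjoint open regions inside the annulus, each containing one eigenvalue.
\end{proof}

Now write $d-1=nk+h$ with $h\geq0$. Set $\rho_j=n2^{j/n}$ for $0\leq j\leq k$, and form the $(d-1)\times(d-1)$ matrix
\[
 B=\bigoplus_{j=0}^{k-1}\omega_jB(\rho_j)\ \oplus\ \diag\bigl(\omega_i(\rho_k+1+i)\bigr)_{0\leq i<h}.
\]
Since $\rho_{j+1}^n=2\rho_j^n$, the $k$ annuli are disjoint and lie in $D(0,\rho_k)$. The $h$ diagonal entries contribute disjoint discs of radius $1/8$ outside $D(0,\rho_k)$. Thus $\Lambda_{1/8}(B)$ has $d-1$ components, while $k$ singular values of $B$ equal $1$. If $n=2$, the spectrum of $B$ is real.

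\subsection{Fitting the example into the cube}

\begin{proof}[Proof of Proposition~\ref{prop:extremal}]
Let $Q$ be the orthogonal Hartley matrix,
\[
 Q_{ab}=d^{-1/2}\bigl(\cos(2\pi ab/d)+\sin(2\pi ab/d)\bigr),\qquad0\leq a,b<d.
\]
Its first column is constant, and its entries have modulus at most $\sqrt{2/d}$. Define
\[
 M=Q\bigl(\tfrac d2\oplus8\eps B\bigr)Q^\top
  =\tfrac12\one\one^\top+8\eps\,Q(0\oplus B)Q^\top.
\]
The claims about singular vectors follow, since these are signed columns of $Q$.

The function $\cos\theta+\sin\theta$ is a combination of $e^{\pm i\theta}$ with coefficients of modulus $1/\sqrt2$. Therefore
\begin{equation}
\label{eq:entries}
 |M_{ab}-\tfrac12|\leq\frac{16\eps\beta}{d},
 \qquad
 \beta=\sup_{|x|=|y|=1}\Bigl|\sum_{p,q}B_{pq}x^py^q\Bigr|.
\end{equation}
Up to a factor of modulus one, the first $n-3$ weights of the cycles, if any, contribute
\[
 \Bigl(\sum_{j<k}\omega_j\rho_j(xy)^{jn}\Bigr)\Bigl(\sum_{i<n-3}\omega_i(xy)^i\Bigr)
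\]
to this sum. By \eqref{eq:rs}, its modulus is at most $C\sqrt{kn}\,\rho_k\leq C\sqrt{k/n}\,\rho_k^2$. At most three positions in a cycle remain. At each of them the weight is nondecreasing in $j$ and is at most $\sqrt{2/n}\,\rho_k^2$. Applying \eqref{eq:rs} to these positions and to the diagonal block gives
\begin{equation}
\label{eq:beta}
 \beta\leq C\bigl(\sqrt{k/n}\,\rho_k^2+\sqrt h\,(\rho_k+h)\bigr).
\end{equation}

To choose the parameters, let
\[
 L=\min\bigl\{\lfloor\tfrac18\log_2(1/\eps)\rfloor,\ \lfloor(d-1)/4\rfloor\bigr\}.
\]
For small $c_0$, we have $L\geq1$, $L\asymp\ell$ and $2^L\leq\eps^{-1/8}$.
\begin{itemize}
 \item Over $\R$, take $n=2$ and $k=2L$. Then $\rho_k=2^{L+1}$, and \eqref{eq:beta} gives $\beta/d\leq C(4^L+\sqrt d)$. Hence $\eps\beta/d\leq C(\eps^{3/4}+\eps\sqrt d)$.
 \item Over $\C$, take $n=\lfloor\sqrt{(d-1)/L}\rfloor\geq2$ and $k=\lfloor(d-1)/n\rfloor$. Then $h<n$ and $nL\leq k\leq3nL$, so $k\asymp\sqrt{dL}$ and $\rho_k\leq n8^L$. Since $n^2L\leq d$, \eqref{eq:beta} gives $\beta/d\leq C\,64^L$. Hence $\eps\beta/d\leq C\eps^{1/4}$.
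\end{itemize}
In both cases $k\geq\max\{2,cK_\F\}$. If $c_0$ is small enough, \eqref{eq:entries} puts every entry of $M$ in $[1/4,3/4]$. This entrywise bound also gives $\|8\eps B\|\leq d/4$, so $D(d/2,\eps)$ is disjoint from $\Lambda_\eps(8\eps B)$. Thus $\Lambda_\eps(M)$ has $d$ components, and $w_\F(M)\geq\eps$ by \eqref{eq:ab}.
\end{proof}

\subsection{Hiding a double eigenvalue}

We use the standard second-moment method \cite{is}, together with two observations.

First, a real matrix with a real multiple eigenvalue is a limit of real defective matrices. To see this, bring it to a real Schur form that begins with two copies of that eigenvalue, and perturb the $(1,2)$ entry. For binary observations, $\Pp(\Phi=1)$ is continuous in the law. So a certifier satisfies $\Pp(\Phi=1)\leq\alpha$ at any limit of binary laws in its class that have defective means.

Second, suppose that a test separates two distributions with both errors at most $\alpha\leq1/4$. By data processing, their Kullback--Leibler divergence in either order is at least
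\begin{equation}
\label{eq:kl}
 (1-2\alpha)\log\frac{1-\alpha}\alpha\geq\frac14\log\frac1\alpha.
\end{equation}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}]
All laws in this proof have independent Bernoulli entries.

If $d\leq4$, then $K_\F\leq4$. The matrix $\diag(\frac12+2i\eps)_{0\leq i<d}$ has margin $\eps$. Lowering its second diagonal entry to $1/2$ gives a limit of defective matrices in the cube. The divergence of the first sample law from the second is at most $16N\eps^2$, so \eqref{eq:kl} proves the claim.

Let $d\geq5$. Take $M$ from Proposition~\ref{prop:extremal} and put $m=\lfloor k/2\rfloor$. With independent uniform signs $\xi_j$, let
\[
 x=\frac1{\sqrt m}\sum_{j=1}^m\xi_jv_j,\qquad
 y=\frac1{\sqrt m}\sum_{j=m+1}^{2m}\xi_jv_j,\qquad
 \Delta=-M(xx^\top+yy^\top).
\]
Then $\|\Delta\|=8\eps<1/4$, so $M+\Delta$ lies in the open cube. It annihilates $x$ and $y$, so zero is a multiple eigenvalue. By the first observation, a certifier separates $M$ from every such $M+\Delta$ with errors at most $\alpha$.

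Let $Y$ have independent Bernoulli entries with means $\frac12+2\Delta_{ab}$. Independently replace each entry, with probability $1/2$, by a Bernoulli variable of mean $2M_{ab}-\frac12$. The result has independent entries and mean $M+\Delta$, and the replacement rule does not depend on $\Delta$. A certifier thus yields a test between $N$ uniform binary matrices and $N$ copies of $Y$.

Let $\chi^2$ be the chi-square divergence of the mixture over $\Delta$ from the uniform law. For an independent copy $\Delta'$,
\[
 \langle\Delta,\Delta'\rangle=64\eps^2\bigl((x^\top x')^2+(y^\top y')^2\bigr).
\]
The variables $x^\top x'$ and $y^\top y'$ are independent averages of $m$ uniform signs. Such an average $Z$ satisfies $\E e^{tZ^2}\leq(1-2t/m)^{-1/2}$ for $0\leq t<m/2$. Hence, if $2048N\eps^2<m$,
\[
 1+\chi^2=\E\prod_{a,b}(1+16\Delta_{ab}\Delta'_{ab})^N
 \leq\E e^{16N\langle\Delta,\Delta'\rangle}
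 \leq\Bigl(1-\frac{2048N\eps^2}m\Bigr)^{-1}.
\]
Errors at most $1/4$ require total variation distance at least $1/2$, and therefore $\chi^2\geq1$. It follows that
\[
 N\geq\frac m{4096\,\eps^2}\geq\frac{cK_\F}{\eps^2}.
\]
Finally, for one fixed $\Delta$, the Kullback--Leibler divergence from the uniform law is at most $16N\|\Delta\|_F^2=2048N\eps^2$. By \eqref{eq:kl}, $N\geq c\log(1/\alpha)/\eps^2$.
\end{proof}

For $d\geq3$, the same argument applies with $k=d-1$ to
\[
 M=\tfrac12\one\one^\top+8\eps(I-\one\one^\top/d),
\]
which has $s_1(M)=8\eps$. This justifies the claim in the introduction that certifying invertibility takes order $d/\eps^2$ observations. Estimating $M$ to accuracy $\eps$ in operator norm is at least as hard.

\section{Beyond independent entries: a dichotomy}
\label{sec:dependent}

Independence within an observation plays no role in eventual prediction \cite{zhao}. It does affect the sample size. Define $N^{\mathrm{dep}}_\F$ in the same way as $N_\F$, but over all laws on $[0,1]^{d\times d}$.

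\begin{theorem}[Dependent entries]
\label{thm:dependent}
For $\F\in\{\R,\C\}$, $d\geq2$, admissible $\eps$ and $0<\alpha\leq1/4$,
\[
 N^{\mathrm{dep}}_\F(d,\eps,\alpha)\asymp\frac{d^2\log(1/\alpha)}{\eps^2}.
\]
The lower bound holds already for binary matrices.
\end{theorem}

\begin{proof}
We have $\E\|\widehat M_N-M\|_F\leq d/(2\sqrt N)$, and changing one observation changes this norm by at most $d/N$. By the bounded-differences inequality, the norm is at most $Cd\sqrt{\log(1/\alpha)/N}$ with probability at least $1-\alpha$. Since $w_\F$ is $1$-Lipschitz, the test in Theorem~\ref{thm:main} gives the upper bound.

For $d\leq4$, the lower bound follows from Theorem~\ref{thm:main}. For $d\geq5$, take $M$ from Proposition~\ref{prop:extremal} and put
\[
 \Delta=-8\eps(u_1v_1^\top+u_2v_2^\top),\qquad \Gamma=\frac d{256\eps}\,\Delta.
\]
Every entry of $\Gamma$ has modulus at most $1/8$. For each observation, draw a fresh sign $\xi$, and then draw conditionally independent Bernoulli entries with mean matrix $M+\xi\Gamma$.

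If $\E\xi=0$, the mean is $M$. If $\E\xi=256\eps/d$, the mean is $M+\Delta$, which annihilates $v_1$ and $v_2$. Perturbing $M$ slightly shows that the second law is a limit of binary laws with defective means. A certifier must therefore separate the two laws. Even if the signs are revealed, the divergence of the second sample law from the first is at most $N(256\eps/d)^2$. Apply \eqref{eq:kl}.
\end{proof}

\section{Two-by-two blocks and interpretive limits}
\label{sec:limits}

The blocks \eqref{eq:block2} explain the logarithm. Each supplies one small singular value, but its pseudospectral components have size proportional to $\rho$. Only a bounded number of these blocks fit in each dyadic range of $\rho$, and the cube allows order $\log(1/\eps)$ such ranges. Theorem~\ref{thm:singular} shows that no construction with real spectrum does better.

Over $\C$, a cycle of length $n$ occupies an annulus of relative width about $1/n$. So $n$ cycles fit in each dyadic range. With $L$ ranges, the construction uses $d\approx n^2L$ dimensions and supplies $nL\approx\sqrt{dL}$ small singular values.

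The results have the following limits.
\begin{enumerate}[(i)]
 \item The margin allows complex perturbations over both fields, as is usual for Wilkinson's distance. The lower bounds carry over to the larger margin defined by real perturbations. We do not claim the upper bounds for that margin.
 \item A diagonalizable matrix with a multiple eigenvalue has margin zero. The predictor of Corollary~\ref{cor:stopping} is eventually correct there, but no deadline is asserted.
 \item The rates are worst-case over means with a given margin, and the constants have not been optimized.
 \item By \eqref{eq:ab}, the test counts the components of one planar set and, over $\R$, checks that the spectrum is real. It needs no quantifier elimination in the $d^2$ entries. We do not analyze a numerical implementation.
\end{enumerate}

\section{Conclusion}

For independent entries and a fixed error probability, certifying diagonalizability with margin $\eps$ takes order $\ell/\eps^2$ observations over $\R$ and $\sqrt{d\ell}/\eps^2$ over $\C$, where $\ell=\min\{d,\log(e/\eps)\}$. For dependent entries, both take order $d^2/\eps^2$. The gap between the fields is the gap between packing discs along a line and packing them in the plane.

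We leave open an instance-wise version. The sum in Theorem~\ref{thm:singular} controls the stability of a given positive margin. We do not know whether it also determines, up to logarithmic terms, the best stopping time at each individual mean.

\section{Disclosure}

This manuscript, including its proofs, was produced by an AI system. It has not been independently refereed.

\appendix
\section{Proof of the weighted noise bound}
\label{app:chevet}

We follow the Gaussian smoothing argument of \cite[Section~4]{cg}.

\begin{proof}[Proof of Lemma~\ref{lem:chevet}]
Let $\mu$ be the Gaussian probability measure on pairs $(x,y)\in\C^d\times\C^d$ with density proportional to $e^{-k(\|x\|^2+\|y\|^2)}$. For fixed $\theta>0$, put
\[
 g(x,y)=\theta\re(y^*W_1^*EW_2x)-\tfrac12\theta^2\sigma^2\|W_1y\|^2\|W_2x\|^2.
\]
The real part is the inner product of $E$ with a real matrix of Frobenius norm at most $\|W_1y\|\|W_2x\|$. Hence $\E\int e^g\,d\mu\leq1$. By Markov's inequality, $\log\int e^g\,d\mu\leq u$ with probability at least $1-e^{-u}$.

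Work on this event. For unit vectors $a,b$, let $\nu$ be the translate of $\mu$ by $(a,b)$. Its Kullback--Leibler divergence from $\mu$ is $2k$, so Jensen's inequality gives $\int g\,d\nu\leq2k+u$. Under $\nu$, the vectors $x$ and $y$ are independent, and
\[
 \int\|W_2x\|^2\,d\nu=\|W_2a\|^2+\|W_2\|_F^2/k\leq2.
\]
The same bound holds for $W_1y$. Therefore
\[
 \theta\re(b^*W_1^*EW_2a)\leq2\theta^2\sigma^2+2k+u
\]
for all unit vectors $a,b$. The choice $\theta=\sqrt{(2k+u)/(2\sigma^2)}$ proves the lemma.
\end{proof}

\end{document}
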